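# The Exact Order of a Newton-PCG Step with an Old Cholesky Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-PCG methods precondition the Hessian at $x$ by the Hessian at an earlier point $y$. Their efficiency analysis rests on the fact that $l$ subiterations reduce the residual by a factor $O(\|x-y\|^l)$. We ask by how much a particular objective function can beat this exponent. For a real analytic function of $n\ge4$ variables with positive definite Hessian on a convex domain, let $\omega_l$ be the best exponent valid for all right-hand sides, locally uniformly in $x$ and $y$. We prove that $\omega_1\in\{1,\infty\}$, $\omega_2\in\{2,4,\infty\}$ and $\omega_3\in\{3,5,7,9,\infty\}$, where $\infty$ means exact termination. All these values occur, and the functions with $\omega_3=\infty$ are given local normal forms. The finite values of $\omega_l$ are bounded independently of the function and of $n$ if and only if $l\le4$. There are also functions with $\omega_l=l^2$ for every $l<n$. On them, when derivative costs are neglected, the guaranteed efficiency is asymptotically twice the known best-case bound.

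**Mathematics Subject Classification:** 90C30, 65K05, 65F10.

**Key words:** Cholesky factorization, Efficiency coefficient, Finite termination, Newton equation, Preconditioned conjugate gradient method.

## 1. Introduction

This paper concerns local methods for the problem

$$\min f(x),\quad x\in\Omega\subset R^n, \tag{1.1}$$

which factorize the Hessian only occasionally. Between two Cholesky factorization (CF) steps, the Newton equations are solved approximately by the preconditioned conjugate gradient (PCG) method, using the last factorization.

The efficiency of these methods was analyzed by Deng and Wang [5] and by Deng, Xue, Zhang and Zhong [6]. A related scheme is due to Forsgren [9]. In these analyses each subiteration gains one power of the distance from the current point $x$ to the point $y$ of the last factorization. When derivative costs are neglected, this gives an efficiency bound about $\ln n/\ln2$ times that of Newton's method [6, Theorem 4.5].

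A best case is also treated in [6, Theorem 4.3], under the hypothesis that $\nabla^2f(x)$ has condition number 1 near the solution. For $n\ge2$ only quadratic functions satisfy it. Indeed, the mixed derivatives vanish, so $\partial_i^2f$ depends on $x_i$ alone, and these functions are equal for all $i$.

This raises the question of what the favorable cases really are. We study the true exponent $\omega_l$ gained by $l$ subiterations on a given function, under the following assumptions.

ASSUMPTION (A1): $\Omega$ is open and convex, $n\ge4$, and $f$ is real analytic on $\Omega$.

ASSUMPTION (A2): $H(x)=\nabla^2f(x)$ is positive definite on $\Omega$.

The exponent $\omega_l$ is required to hold throughout $\Omega$ and for all right-hand sides. It therefore describes all the problems obtained from (1.1) by adding a linear term. A minimizer in special position may allow a better exponent.

For $l\le3$ we find every possible value of $\omega_l$. In particular, an exponent above $l^2$ forces exact termination, so that the factorization never has to be renewed. We determine the functions for which this happens. A gap independent of the dimension also exists for $l=4$, although we do not find its sharp size, and there is no such gap for any $l\ge5$.

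The dependence of conjugate gradients on a given spectrum is well understood [3, 10, 14]. Our problem is to find which spectra pairs of Hessians can have. The closest results we know are geometric. Cartan [4] described hypersurfaces with all principal curvatures but one equal as envelopes of spheres. Derdziński [7] studied Codazzi tensors, which include Hessians, having two eigenvalues with respect to one fixed metric. Our normal form (N2) is an analogue of Cartan's envelopes. Here, however, the metric runs through all the Hessians of $f$, and approximate coincidences of eigenvalues matter as well.

Section 2 defines $\omega_l$ and computes it in two basic cases. Section 3 gives the classification for $l\le3$, and Section 4 treats $l\ge4$. Consequences for the efficiency are drawn in Section 5, and Section 6 contains examples.

Arithmetic is exact throughout. Symmetric multilinear forms are identified with homogeneous polynomials, and we write

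$$C=\nabla^3f,\qquad C(v)=C(v,\cdot,\cdot)=\partial_vH,\qquad L_v=H^{-1}C(v).$$

We call $C$ a *cube* if $C=\xi^3$ for a linear form $\xi$, possibly zero. "Generic" means outside the zero set of a nonzero analytic function. "Along $(y,v)$" means that $x=y+hv$ and $h\downarrow0$. The symbol $\asymp$ denotes equality up to bounded positive factors.

## 2. The Order of a PCG Step

DEFINITION 2.1. Apply PCG to $H(x)s=b$, starting from $s=0$, with preconditioner $H(y)^{-1}$. Let $r_l$ be the residual after $l$ subiterations, and put $\rho_l(x,y)=\sup_{b\ne0}\|r_l\|/\|b\|$. The *order* $\omega_l$ is the supremum of all $a$ such that $\rho_l=O(\|x-y\|^a)$ on every compact subset of $\Omega\times\Omega$.

Let $X=H(y)^{-1}H(x)$, and number its eigenvalues so that $|\lambda_1-1|\ge\dots\ge|\lambda_n-1|$. The estimates in the next lemma are standard (cf. [10, 14]).

LEMMA 2.2. *The following hold, with constants uniform on compact sets.*

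(1) *If each of $\tau_1,\dots,\tau_l$ is 1 or an eigenvalue of $X$, then $\rho_l=O(\max_i\prod_j|\lambda_i-\tau_j|)$.*

(2) *For every set $J$ of $l+1$ indices, $\min_{i\in J}\prod_{j\in J,\,j\ne i}|\lambda_i-\lambda_j|=O(\rho_l)$.*

(3) *Let $l\le n$ and let $a$ be an integer. If $\prod_{j\le l}|\lambda_j-1|=O(h^a)$ along each $(y,v)$ in a nonempty open set, then $\rho_l=O(\|x-y\|^a)$.*

(4) *We have $\omega_l=\infty$ if and only if $\rho_l\equiv0$, and if and only if $X$ has at most $l$ distinct eigenvalues on a nonempty open set of pairs.*

*Proof.* PCG minimizes $\sum_iq(\lambda_i)^2\beta_i^2/\lambda_i$ over polynomials $q$ of degree at most $l$ with $q(0)=1$. Here the $\beta_i$ are the eigencoordinates of the preconditioned right-hand side, which may be chosen all equal. Hence $\rho_l\asymp\min_q\max_i|q(\lambda_i)|$. The choice $q(\lambda)=\prod(1-\lambda/\tau_j)$ gives (1). Expressing $q(0)=1$ by Lagrange interpolation at the $\lambda_i$, $i\in J$, gives (2).

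Taking $\tau_j=\lambda_j$ for $j<l$ and $\tau_l=1$ gives $\rho_l=O(\prod_{j\le l}|\lambda_j-1|)$. This product is comparable to the largest absolute value of an $l\times l$ minor of $H(x)-H(y)$. Under the hypothesis of (3), the $x$-derivatives of order less than $a$ of these minors vanish on an open part of the diagonal $x=y$. By analyticity they vanish on all of it, which proves (3).

By the Cauchy–Binet formula,

$$V_l:=\det\big[\operatorname{tr}X^{i+j}\big]_{i,j=0}^{l}=\sum_{|J|=l+1}\ \prod_{i<j\text{ in }J}(\lambda_i-\lambda_j)^2. \tag{2.1}$$

This function is analytic, it vanishes exactly where $\rho_l$ does, and it is $O(\rho_l^2)$ by (2). If it vanishes on an open set, or to infinite order on the diagonal, it vanishes identically. This proves (4). □

Along $(y,v)$ the eigenvalues of $X$ are $1+h\mu_i+o(h)$, where the $\mu_i$ are the eigenvalues of $L_v$. We therefore begin with the linear family $L_v$ at one point. It is self-adjoint for the inner product $\langle\cdot,\cdot\rangle=H$, whose norm we denote by $|\cdot|$.

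Factor $\det(\lambda I-L_v)$ into powers of distinct irreducible real polynomials in $(\lambda,v)$. For generic $v$, a factor of degree $d$ with exponent $m$ contributes $d$ eigenvalues, each of multiplicity $m$.

Suppose an eigenvalue $\lambda$ has constant multiplicity near $v$. Let $E$ be its eigenspace and $\nu$ its differential at $v$. The first and second order perturbation formulas [12, Chapter II] say that, for $e,e'\in E$ and every $u$,

$$C(u,e,e')=\nu(u)\langle e,e'\rangle, \tag{2.2}$$

$$\langle L_ue,(\lambda I-L_v)^+L_ue\rangle=\tfrac12(\partial_u^2\lambda)\,|e|^2, \tag{2.3}$$

where $+$ denotes the pseudoinverse.

LEMMA 2.3.

(1) *If the trilinear form $\nu(u)\langle e,e'\rangle$ is symmetric on a space of dimension at least 2, then $\nu=0$ on that space.*

(2) *If $C$ is not a cube, then $L_v$ has at least two simple eigenvalues for generic $v$.*

*Proof.* For (1), choose $e\ne0$ orthogonal to $u$. Then $\nu(u)|e|^2=\nu(e)\langle u,e\rangle=0$.

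For (2) we use a maximizing vector, as in Ejiri [8]. Let $c$ maximize $C(c,c,c)$ on the unit sphere, and scale $C$ so that the maximum is 1. The optimality conditions give $L_cc=c$ and $L_c\le\frac12I$ on $c^\perp$. Thus 1 is a simple eigenvalue of $L_c$.

Suppose $L_cu\ne0$ for some $u\perp c$. Since $L_uc=L_cu$, formula (2.3) shows that this eigenvalue is not a linear function of $v$. Its irreducible factor then has degree at least 2 and exponent 1.

Otherwise $C=\langle c,\cdot\rangle^3+C'$, where $C'\ne0$ is a cubic form on $c^\perp$. The same maximization gives a simple eigenvalue for $C'$, and $\langle c,v\rangle$ supplies a second one. □

From now on, $k$ is the largest number of distinct eigenvalues of $L_v$, over all $v$ and all points of $\Omega$.

THEOREM 2.4. *Always $\omega_l\ge l$, with equality for $l<k$. If at some point $C(z,z,\cdot)\ne0$ for every nonzero complex vector $z$, then $\omega_l=l$ for all $l<n$.*

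*Proof.* The first statement follows from Lemma 2.2(1) and (2). Suppose that, at the given point, $L_v$ has a multiple eigenvalue for generic $v$. Take orthonormal eigenvectors $e,e'$ for it. Then (2.2) gives $C(z,z,\cdot)=0$ for $z=e+ie'$. So the hypothesis implies $k=n$. □

This hypothesis holds for a generic cubic form. It is the complex version of the assumption made in [5] and removed in [6]. The opposite extreme is as follows.

THEOREM 2.5. *Suppose that $C$ is a cube at every point and $C\not\equiv0$. Let $r$ be the largest rank of $H(x)-H(y)$. Then $\omega_l=l^2$ for $l\le\min(r,n-1)$, and $\omega_l=\infty$ for larger $l$. For every $l$ we have $\rho_l=O(\|x-y\|^{l^2})$. Locally, $f$ is a quadratic plus a function of $r$ linear forms.*

*Proof.* Where $C\ne0$, the map $x\mapsto H(x)$ has constant rank one. Hence locally $H=A(t(x))$ with $dt\ne0$ and $A'=\zeta\zeta^T$, after changing the sign of $t$ if necessary. With $s=t(y)$ and $\delta=t(x)-s$,

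$$H(x)-H(y)=\int_s^{s+\delta}\zeta(\tau)\zeta(\tau)^Td\tau .$$

So $r$ is the dimension of the span of the curve $\zeta$, and $C$ involves only the linear forms in this span. This gives the last statement.

For generic $s$, the vectors $\zeta^{(j)}(s)/j!$, $0\le j<r$, form a basis of the span. In this basis the integral equals $\delta D(\mathcal H+O(\delta))D$, where $D=\operatorname{diag}(1,\delta,\dots,\delta^{r-1})$ and $\mathcal H$ is the Hilbert matrix. Since $\mathcal H$ is positive definite, along generic $(y,v)$ we have

$$|\lambda_j-1|\asymp h^{2j-1}\quad(j\le r),\qquad\lambda_j=1\quad(j>r).$$

Now apply Lemma 2.2, using $1+3+\dots+(2l-1)=l^2$. □

These odd orders are familiar for matrix curves with a derivative of rank one (cf. [1]). Section 6 shows that Hessians realize them with $r=n$.

## 3. The Order Analysis for at Most Three Subiterations

The goal of this section is Theorem 3.5, which we reach through four lemmas. It involves three normal forms. Put

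$$F(t,x)=\tfrac12a(t)\,x^TBx+b(t)^Tx+c(t),$$

where $t$ is a scalar, $B$ is a constant symmetric matrix, and $a,b,c$ are analytic.

(N1) $f$ is a quadratic plus a function of two linear forms.

(N2) $f(x)=F(t(x),x)$, where $t(x)$ is analytic and $\partial_tF(t(x),x)=0$.

(N3) $f(x)=F(t(x),x)$, where $t(x)$ is a linear form.

Each of these, if valid on a nonempty open set, implies $\omega_3=\infty$. In (N1), $H(x)-H(y)$ has rank at most 2. In (N2), $H-a(t)B$ has rank at most 1, and in (N3) this quadratic form vanishes on a fixed hyperplane. In the last two cases $a\ne0$, and $a(t(y))H(x)-a(t(x))H(y)$ has rank at most 2. So in every case $X$ has an eigenvalue of multiplicity at least $n-2$.

We write $K=\{w:C(w)=0\}$.

LEMMA 3.1. *Suppose that, at a given point, $L_v$ has exactly three distinct eigenvalues for generic $v$. Then two are simple, the third is a linear form $\theta(v)$, and one of the following holds:*

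(I) *$\theta=0$ and $\dim K=n-2$;*

(II) *$\theta\ne0$, and $C(v,w,w')=\theta(v)H(w,w')$ for all $v$ and all $w,w'\in\ker\theta$.*

*Proof.* A cube gives at most two distinct eigenvalues. So by Lemma 2.3(2) the multiplicities are $1,1,n-2$, and the last eigenvalue belongs to a linear factor. The matrices $N_v=L_v-\theta(v)I$ thus form a linear space of symmetric matrices of rank at most 2.

Choose an orthonormal basis in which one of them is $\operatorname{diag}(D,0)$, with $D$ nonsingular of order 2. For any $N$ in the space, the Schur complement of $\operatorname{diag}(D,0)+sN$ vanishes for small $s$. Hence

$$N_{22}=0,\qquad N_{21}(D+sN_{11})^{-1}N_{21}^T=0. \tag{3.1}$$

Suppose first that all $N_{21}$ vanish. Then $L_vw=\theta(v)w$ for $w$ in a space of dimension $n-2$, on which $\theta=0$ by Lemma 2.3(1). So $\theta(v)|w|^2=\langle L_ww,v\rangle=0$, and (I) holds.

Otherwise, by (3.1), the rows of each $N_{21}$ lie on one of the two null lines of $D^{-1}$. By linearity it is always the same line, spanned by a vector $\xi$. The equation $\xi^T(D+sN_{11})^{-1}\xi=0$ says that the form $D+sN_{11}$ vanishes on the line orthogonal to $\xi$ in the plane. Hence every $N_v$ vanishes as a form on the hyperplane $\xi^\perp$. By Lemma 2.3(1), $\theta$ vanishes on this hyperplane. If $\theta\ne0$, this is (II). If $\theta=0$, then $C=\xi^2\eta$ for some linear form $\eta$, and (I) holds. □

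LEMMA 3.2. *If (II) holds on an open set, with $\theta$ analytic, then $f$ has the form (N2) or (N3) on a smaller open set.*

*Proof.* Let $W=\ker\theta$ and $\Theta(u,v)=(\partial_u\theta)(v)$. Since $C$ vanishes on $W$,

$$C(u,v,w)=\theta(u)q(v,w)+\theta(v)q(u,w)+\theta(w)q(u,v)$$

for a symmetric form $q$ which equals $H$ on $W$. For $u,w\in W$ and any $v$, differentiation gives

$$\begin{aligned}(\partial_vC)(w,w,w)&=3\Theta(v,w)|w|^2,\\(\partial_wC)(u,w,w)&=\Theta(w,u)|w|^2+2\Theta(w,w)\langle u,w\rangle.\end{aligned} \tag{3.2}$$

For $v=u$ the left sides agree. If $u\perp w$, we get $3\Theta(u,w)=\Theta(w,u)$, and exchanging $u$ and $w$ shows that both vanish. Thus $\Theta=\kappa H$ on $W$ for a scalar function $\kappa$. In particular $W$ is integrable. Let its leaves be the level sets of a function $t$ with $dt\ne0$.

*Case $\kappa\not\equiv0$.* Shrink the open set so that $\kappa\ne0$, and put $A=H-\kappa^{-1}\theta^2$. For $w\in W$,

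$$\partial_w\theta\equiv\kappa H(w,\cdot)\pmod\theta,\qquad\partial_wH\equiv2\theta H(w,\cdot)\pmod{\theta^2}.$$

So $\partial_wA=\gamma(w)\theta^2$ for a linear form $\gamma$ on $W$. Equality of mixed derivatives along a leaf gives $\gamma(w)\partial_u\theta\equiv\gamma(u)\partial_w\theta\pmod\theta$, that is, $\gamma(w)u=\gamma(u)w$. Hence $\gamma=0$ and $A=A(t)$.

Write $\theta=\alpha\,dt$. By (II), $A'=\alpha A$ on $W$. As the point moves in a leaf, $W$ runs through an open set of hyperplanes, because $\kappa\ne0$. Any two of them share a nonzero vector, and $A$ is positive on it. So $\alpha$ is constant on the leaf, and $A'=\alpha A$ on the whole space. Therefore

$$H=a(t)B+\mu(x)\,dt^2. \tag{3.3}$$

By (3.3), $b=\nabla f-a(t)Bx$ is constant on the leaves, and then so is $c=f-\frac12a\,x^TBx-b^Tx$. Thus $f=F(t(x),x)$ and $\nabla f=\nabla_xF$. This forces $\partial_tF=0$, which is (N2).

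*Case $\kappa\equiv0$.* Now $W$ is constant on each leaf, and so is $H|_W$. Differentiating (II) along $u\in W$ gives

$$\nabla^4f(u,v,w,w')=\Theta(u,v)H(w,w').$$

This is symmetric in $u,w,w'\in W$, so it vanishes by Lemma 2.3(1). By (3.2), $\Theta(v,w)=0$ for all $v$ and all $w\in W$. Hence $W$ is constant, and $t$ may be taken linear. Now (II) gives $H|_W=a(t)B|_W$, which is (N3). □

To handle (I) we need the eigenvalues of $X$ that come from $K$. Consider a basis which converges as $h\to0$, with its second group of vectors converging to a basis of $K$. Suppose that along $(y,v)$ the blocks of $\Delta=H(x)-H(y)$ in this basis satisfy

$$\Delta_{11}=hD+O(h^2),\quad\Delta_{21}=O(h^3),\quad\Delta_{22}-\Delta_{21}\Delta_{11}^{-1}\Delta_{12}=h^a(G+o(1)), \tag{3.4}$$

with $D$ nonsingular and $a\ge3$. Then the Schur complement of $\Delta-\sigma h^aH(y)$ is $h^a(G-\sigma H|_K+o(1))$, locally uniformly in complex $\sigma$. So $\dim K$ eigenvalues of $X$ have the form

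$$1+h^a(\sigma_i+o(1)), \tag{3.5}$$

where the $\sigma_i$ are the eigenvalues of $G$ relative to $H|_K$.

LEMMA 3.3. *Suppose that on an open set $K$ has constant dimension, and $C(v)$ is nondegenerate on $R^n/K$ for generic $v$. For a vector field $w$ in $K$, put $S_wv=\partial_vw\bmod K$.*

(1) *The $S_w$ are commuting endomorphisms of $R^n/K$ which depend linearly on the value of $w$, and the forms $C(S_w\cdot,\cdot,\cdot)$ are symmetric.*

(2) *Along generic $(y,v)$, formula (3.5) holds with $a=3$ and the quadratic form $G_v(w)=\frac1{12}C(v,v,S_w^2v)$.*

(3) *Suppose that, at a given point, every $G_v$ is a multiple of $H$ on a subspace $K'\subset K$ with $\dim K'\ge2$. Then $S_w$ is nilpotent for all $w\in K'$.*

*Proof.* Differentiating $C(w)=0$ gives

$$C(\partial_vw,\cdot,\cdot)=-\nabla^4f(w,v,\cdot,\cdot). \tag{3.6}$$

This proves (1) except for commutativity, which follows by Harrison's argument [11]:

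$$C(SS'u,v,v')=C(u,Sv,S'v')=C(S'Su,v,v').$$

Differentiate (3.6) along $v$ and evaluate at $(v,w)$. Using (3.6) again, we get

$$\nabla^5f(v,v,v,w,w)=-2\nabla^4f(v,v,w,\partial_vw)=2C(v,v,S_w^2v).$$

Expansion at the midpoint of $x$ and $y$ gives

$$\Delta=hC(v)+\tfrac{h^3}{24}\nabla^5f(v,v,v,\cdot,\cdot)+O(h^5).$$

In a basis adapted to $K$ at the midpoint this has the form (3.4), which proves (2).

Under the hypothesis of (3), polarization in $v$ gives $S_w^2=H(w,w)Z$ for $w\in K'$, with $Z$ fixed. Triangularize the $S_w$ simultaneously over the complex numbers. Each diagonal entry is a linear form in $w$ whose square is a multiple of $H|_{K'}$. Since $H|_{K'}$ has rank at least 2, the entry is zero. □

LEMMA 3.4. *If (I) holds on an open set, then either $\omega_3\in\{5,7\}$, or $f$ has one of the forms (N1)–(N3) on a smaller open set.*

*Proof.* For generic $v$, the two nonzero eigenvalues of $L_v$ are distinct. If some $G_v$ is not a multiple of $H|_K$, then Lemmas 3.3(2) and 2.2 give $\omega_3=5$. So assume that all $S_w$ are nilpotent. If they all vanish, then $K$ is constant and we have (N1).

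Otherwise, on a smaller open set, the $S_w$ span a line of nilpotent $2\times2$ matrices. Let $W=\ker\xi\supset K$ be the hyperplane corresponding to their common image. Since $C(S_wu,S_wu,\cdot)=C(S_w^2u,u,\cdot)=0$, we have $C=\xi^2\eta$. The forms $\xi,\eta$ span the annihilator $P$ of $K$. Also $\partial_vw\in W$ for every field $w$ in $K$, so $\partial_v\xi\in P$ for every $v$.

The cubic form $\partial_vC=2\xi\eta\,\partial_v\xi+\xi^2\partial_v\eta$ vanishes on $W$ for every $v$. By the symmetry of $\nabla^4f$, the form $\partial_uC$ is then divisible by $\xi^2$ for $u\in W$. Hence $\partial_u\xi$ is a multiple of $\xi$. So $W$ is integrable, with leaves $t=\text{const}$, and after rescaling $\xi=\xi(t)$. If $W$ is constant, then $H|_W$ is constant and we have (N3).

We may now assume that $P$ is spanned by $\xi$ and $\xi'$. Since $K$ is not constant, we may also assume $\xi''\notin P$. Along a leaf $H$ changes by multiples of $\xi^2$, so $H=A(t)+\mu(x)\xi(t)^2$. All derivatives of $H$ lie in $\xi P$, and therefore $A'$ is a combination of $\xi\xi'$ and $\xi^2$. Moving a multiple of $\xi^2$ from $A$ to the second term, we obtain

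$$H=A(t)+\mu(x)\xi(t)^2,\qquad A'=\gamma(t)\,\xi(t)^2. \tag{3.7}$$

If $\gamma\equiv0$, this is a case of (3.3), and we have (N2).

It remains to show that $\omega_3=7$ if $\gamma\not\equiv0$. Along a generic $(y,v)$, put $s=t(y)$ and $\delta=t(x)-s$, so that $\delta/h$ has a nonzero limit. The space $K_h=\ker\xi(s)\cap\ker\xi(s+\delta)$ converges to $K$. For bounded $w\in K_h$ and $\tau$ between $s$ and $s+\delta$,

$$\xi(\tau)w=\tfrac12(\tau-s)(\tau-s-\delta)\big(\xi''(s)w+O(h)\big).$$

By (3.7), $\Delta(w,\cdot)=\int_s^{s+\delta}\gamma(\tau)\,(\xi(\tau)w)\,\xi(\tau)\,d\tau$. Consequently

$$\Delta(w,w)=\frac{\gamma(s)\delta^5}{120}\big(\xi''(s)w\big)^2+O(h^6),\qquad\Delta(w,\cdot)=O(h^3)\,\xi(s)+O(h^4).$$

Let $D$ be the restriction of $C(v)$ to a fixed plane complementary to $K$. It vanishes on the line $\xi=0$, so $\xi^TD^{-1}\xi=0$. Hence $\Delta_{21}\Delta_{11}^{-1}\Delta_{12}=O(h^6)$, and (3.4) holds with $a=5$ and $G$ of rank one. Thus $|\lambda_3-1|\asymp h^5$, while $\lambda_j-1=o(h^5)$ for $j\ge4$. Lemma 2.2 gives $\omega_3=7$. □

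THEOREM 3.5. *Under (A1) and (A2), the triple $(\omega_1,\omega_2,\omega_3)$ is one of*

$$(1,2,3),\ (1,2,5),\ (1,2,7),\ (1,2,\infty),\ (1,4,9),\ (1,4,\infty),\ (1,\infty,\infty),\ (\infty,\infty,\infty).$$

*Each triple occurs for every $n\ge4$. Moreover:*

(1) *$\omega_1=\infty$ if and only if $f$ is quadratic;*

(2) *$\omega_2=\infty$ if and only if, on a nonempty open set, $f$ is a quadratic plus a function of one linear form;*

(3) *$\omega_3=\infty$ if and only if, on a nonempty open set, $f$ has one of the forms (N1)–(N3).*

*Proof.* If $C\equiv0$, then $f$ is quadratic. If $C$ is a cube everywhere and $C\not\equiv0$, Theorem 2.5 gives $(1,\infty,\infty)$, $(1,4,\infty)$ or $(1,4,9)$ according as $r=1$, $r=2$ or $r\ge3$. It also gives the required form of $f$ when $r\le2$.

In all other cases $k\ge3$ by Lemma 2.3(2), so $\omega_1=1$ and $\omega_2=2$. If $k\ge4$, then $\omega_3=3$. If $k=3$, then Lemma 3.1 applies on an open set. There $\theta$ is analytic, being an eigenvalue of locally constant multiplicity for $v$ in an open set. Lemma 3.2 applies if $\theta\not\equiv0$, and Lemma 3.4 applies if $\theta\equiv0$.

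The converse statements follow from the rank computations at the start of this section. Examples of all eight triples are given in Section 6. □

## 4. Four and More Subiterations

We now determine for which $l$ a sufficiently high order forces exact termination, whatever the dimension. One more algebraic lemma is needed.

LEMMA 4.1. *Let $n\ge9$. Suppose that, at a given point, generic $L_v$ has exactly two simple and two multiple eigenvalues. Then $\dim K\ge2$ and $\dim K^\perp\ge4$. On $K^\perp$ the form $C$ satisfies (II), and generic $C(v)$ is nondegenerate.*

*Proof.* Fix a generic $v_0$. Let $E_1,E_2$ be the eigenspaces of the multiple eigenvalues $\beta_1,\beta_2$, labelled so that $\dim E_1\ge4$. Let $\nu_1,\nu_2$ be the corresponding forms in (2.2); then $\nu_i=0$ on $E_i$. Let $u_1,u_2$ be unit eigenvectors for the simple eigenvalues $\mu_1,\mu_2$, and let $U$ be their span.

For $e_i\in E_i$ put $T_j=C(e_1,e_2,u_j)$. Formula (2.3) gives

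$$\frac{\nu_2(e_1)^2|e_2|^2}{\beta_1-\beta_2}+\sum_j\frac{T_j^2}{\beta_1-\mu_j}=0,\qquad\frac{\nu_1(e_2)^2|e_1|^2}{\beta_2-\beta_1}+\sum_j\frac{T_j^2}{\beta_2-\mu_j}=0. \tag{4.1}$$

The right sides are zero for the following reason. As a quadratic form in $e_i$, the $i$th left side has rank at most 3 and is a multiple of $|e_i|^2$. So it vanishes if $\dim E_i\ge4$. If $\dim E_2\le3$, the two multiplicities differ. Then $\beta_2$ belongs to a linear factor and has zero second derivative.

Given $e_2$, choose $e_1\ne0$ with $T_1=T_2=0$. The second equation gives $\nu_1(e_2)=0$, and it then shows that $T_2^2$ is a fixed multiple of $T_1^2$. Given $e_1$, choose $e_2\ne0$ with $T_1=0$. The first equation gives $\nu_2(e_1)=0$. Since a Cauchy matrix is nonsingular, (4.1) now implies $T_1=T_2=0$ identically.

Thus the compression of every $L_v$ to $E=E_1\oplus E_2$ is $\nu_1(v)I\oplus\nu_2(v)I$. So $L_v-\nu_1(v)I$ maps $E_1$ into $U$, and $\nu_1(v)$ is a multiple eigenvalue for every $v$. Both multiple eigenvalues therefore belong to linear factors, and they are $\nu_1\ne\nu_2$.

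For $v\in W=\ker\nu_1\cap\ker\nu_2$, the matrix $L_v$ has rank at most 2 and a zero $E\times E$ block. Its $E\times U$ block therefore has rank at most 1. For $v=e_1+e_2$ this block is $u\mapsto\nu_1(u)e_1+\nu_2(u)e_2$. Hence $\nu_i=\alpha_i\langle\xi,\cdot\rangle$ for a unit vector $\xi\in U$, and $W=\xi^\perp$.

Let $z\in U\cap W$ be nonzero, and take $v=z+e_1+e_2$. The columns of the block are the $E$-components of $L_z\xi+\alpha_1e_1+\alpha_2e_2$ and of $L_zz$. The first ranges over an affine space of dimension at least 2, so the second is zero. The rank bound then forces $C(z,z,z)=0$. Thus $C$ vanishes on $W$.

Let $M\ne0$ be the compression of $L_\xi$ to $W$, and let $\eta$ be the $W$-component of $L_\xi\xi$. For $v=s\xi+w$ with $w\in W$, the matrix $L_v$ is $sM$ bordered by the vector $Mw+s\eta$. Put $K_0=\ker M$ if $\eta\perp\ker M$, and $K_0=0$ otherwise. Then $K_0\subset K$.

For generic $v$, the border has a nonzero component in each eigenspace of $M$ on $W\cap K_0^\perp$. If there are $j$ such eigenspaces, strict interlacing gives $j+1$ simple eigenvalues of $L_v$ on $K_0^\perp$. If $K_0\ne0$, then $L_v$ is generically nonsingular on $K_0^\perp$, because its Schur complement has the nonzero quadratic part $-\langle Mw,w\rangle/s$ in $w$. So these $j+1$ eigenvalues are simple on the whole space, and $j=1$.

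This is (II) on $K_0^\perp$. Two multiple eigenvalues are possible only if $\dim K_0\ge2$ and $\dim K_0^\perp\ge4$, and then $K=K_0$. □

THEOREM 4.2. *The finite values of $\omega_l$, over all $n$ and all $f$ satisfying (A1) and (A2), are bounded if and only if $l\le4$.*

*Proof.* For $l\le3$ the bound is $l^2$, by Theorem 3.5. We treat $l=4$ in three steps, and then $l\ge5$.

*Step 1: small matrices.* Let $A(t)$ be an analytic curve of positive definite matrices of order at most 8. Form $V_4$ in (2.1) from $X=A(s)^{-1}A(t)$. It is a polynomial of degree 20 in the entries of $A(t)$. Hence

$$V_4=\sum_{i=1}^ma_i(s)b_i(t),$$

where the $b_i$ are linearly independent and $m$ is at most an absolute constant $N_0$.

Suppose $V_4=O(|t-s|^{N_0})$ for each $s$ in an interval. Then $\sum_ia_i(s)b_i^{(j)}(s)=0$ for $j<m$. The Wronskian of the $b_i$ is not identically zero, so $V_4\equiv0$. Applying this to $H$ along lines settles the case $n\le8$. From now on let $n\ge9$.

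*Step 2: three isolated eigenvalues.* Suppose that along every $(y,v)$ in a nonempty open set, $X$ has three eigenvalues, each at distance at least $ch^5$ from all the others, with $c>0$. We claim that $\omega_4>N_0+20$ implies $\omega_4=\infty$.

Apply Lemma 2.2(2) to these three eigenvalues and any two others. It shows that the remaining $n-3$ eigenvalues lie in an interval of length $O(h^{N_0+5})$. Restrict $H(x)$ and $H(y)$ to any fixed subspace of dimension 5. By interlacing, the restricted pair has two eigenvalues in that interval. Step 1 then shows that it has at most four distinct eigenvalues on the whole line.

This holds for every such subspace, including one spanned by five eigenvectors of $X$. So $X$ has at most four distinct eigenvalues on an open set of pairs, which proves the claim.

*Step 3: the cases.* If $k\ge5$, then $\omega_4=4$. If $k\le2$, then $\omega_4\in\{16,\infty\}$ by Lemma 2.3(2) and Theorem 2.5.

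Let $k=3$. If $\omega_3=\infty$ there is nothing to prove. If $\omega_3=7$, Step 2 applies by the proof of Lemma 3.4.

If $\omega_3=5$, let $K'$ be the orthogonal complement in $K$ of $\{w:S_w=0\}$. Commuting $2\times2$ matrices span at most two dimensions, so $\dim K'\le2$ and generic $G_v$ has rank 1 or 2. In rank 1, Step 2 applies. In rank 2, the $S_w$ span two dimensions and cannot all be nilpotent. By Lemma 3.3(3), the two nonzero eigenvalues of generic $G_v$ are distinct, and Lemma 2.2(2) gives $\omega_4\le8$.

Let $k=4$. If three eigenvalues of generic $L_v$ are simple, Step 2 applies. Otherwise Lemma 4.1 holds on an open set, on which we may assume $\dim K$ constant. If some $G_v$ is not a multiple of $H|_K$, then $\omega_4\le6$. So assume that all $S_w$ are nilpotent.

If some $S_w$ is nonzero, it has a power $N\ne0$ with $N^2=0$. Identify $R^n/K$ with $K^\perp$. Every $e$ in the image of $N$ satisfies $C(e,e,\cdot)=0$, so by (II) this image meets $\ker\theta$ only in zero. Hence $Nu=\phi(u)e$ with $\theta(e)\ne0$. The symmetry of $\phi(u)C(e,\cdot,\cdot)$ forces $C(e)$ to have rank at most 1, contrary to (II).

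Thus all $S_w$ vanish and $K$ is constant. So is $K^\perp$, because $Hw$ is constant for $w\in K$. Locally, $f$ is then the sum of a quadratic on $K$ and a function on $K^\perp$ covered by Lemma 3.2. So $X$ has at most four distinct eigenvalues, and $\omega_4=\infty$.

*The case $l\ge5$.* Fix $N\ge2$. For $i=1,\dots,l$ and small $\varepsilon>0$, let

$$g_i(\tau)=\frac1{N+1}\sum_{j=0}^N\cos j\tau+i\varepsilon(1-\cos\tau)^N=\sum_{j=0}^Nw_{ij}\cos j\tau .$$

For each $i$ the $w_{ij}$ are positive and sum to 1. Let $u_i(s)\in R^{2N+1}$ have coordinates $\sqrt{w_{i0}}$, $\sqrt{w_{ij}}\cos js$ and $\sqrt{w_{ij}}\sin js$, $1\le j\le N$. Then $u_i(s)^Tu_i(s')=g_i(s-s')$.

Take $2N+1$ pairwise anticommuting symmetric involutions $P_j$ of some order $d\ge4$, for example tensor products of real Pauli matrices. For $u\ne0$, the matrix $P(u)=\sum u_jP_j$ has eigenvalues $\pm\|u\|$, each of multiplicity $d/2$. On a small ball about the origin define

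$$f(s,z)=\tfrac12s^2+\tfrac12z^TM(s)z,\qquad M(s)=\bigoplus_{i=1}^l\big(2I+P(u_i(s))\big).$$

The eigenvalues of $M(s')^{-1}M(s)$ are the roots of

$$3(1-\lambda)^2=2\lambda\big(1-g_i(s-s')\big),\qquad i=1,\dots,l.$$

For small $s-s'\ne0$ these are $2l$ distinct numbers, each of multiplicity $d/2\ge2$. They lie in two intervals of length $O(|s-s'|^{2N-1})$.

The matrix $M(s)$ is the restriction of $H$ to a hyperplane. By interlacing, the $2l$ roots are also eigenvalues of $X$, so $\omega_l<\infty$. Interlacing also places all but three eigenvalues of $X$ in the two intervals. Lemma 2.2(1) gives $\omega_l\ge2N+3$, and $N$ is arbitrary. □

*Remark 4.3.* The largest finite value of $\omega_4$ is at least 16. We do not know whether it equals 16.

## 5. The Resulting Algorithms and Their Efficiency

Let $x^*\in\Omega$ be the minimizer, and start close to it. We use Brent's efficiency coefficient [2],

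$$\Gamma=\liminf_{j\to\infty}\frac{\ln(-\ln\|x^j-x^*\|)}{\text{cost of computing }x^j}.$$

As in [6], a Hessian and a gradient together cost $Q_{Hg}$, a CF step costs $Q_D\sim n^3/6$, and a subiteration costs at most $Q_I\sim2n^2$. The bound for Newton's method is $v_N=\ln2/(Q_{Hg}+Q_D)$. Below, a PCG step performs all its prescribed subiterations unless the residual becomes zero.

THEOREM 5.1.

(1) *If $\omega_l=\infty$, then one CF step followed only by PCG steps with $l$ subiterations reproduces Newton's iterates, and $\Gamma\ge\ln2/(Q_{Hg}+lQ_I)$.*

(2) *Let $\omega_l<\infty$, and let $(\bar x,y)$ be a generic pair. Consider the objective $f(x)-\nabla f(\bar x)^Tx$, and a PCG step $x\mapsto x_+$ with $l$ subiterations and the fixed preconditioner $H(y)^{-1}$. Then*

$$\limsup_{x\to\bar x}\frac{\|x_+-\bar x\|}{\|x-\bar x\|}>0 .$$

(3) *Suppose $C$ is a cube at every point. Follow each CF step by $p$ PCG steps with $l_m=\lceil2^{m/2}\rceil$ subiterations, $m=1,\dots,p$. Then*

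$$\Gamma\ge\frac{(p+1)\ln2}{Q_D+(p+1)Q_{Hg}+Q_I\sum_ml_m}. \tag{5.1}$$

*Proof.* Part (1) follows from Lemma 2.2(4). For the other parts, note that a step with residual $r$ satisfies

$$x_+-x^*=H(x)^{-1}r+O(\|x-x^*\|^2). \tag{5.2}$$

In (2) the minimizer is $\bar x$. By (2.1), some right-hand side $b$ leaves a nonzero residual at the pair $(\bar x,y)$. Choose $x$ so that the gradient of the objective is $-\varepsilon b$. By continuity and homogeneity of PCG, both $\|r\|$ and $\|x-\bar x\|$ are comparable to $\varepsilon$. Now (5.2) gives the claim.

For (3), let $e_0$ be the error before a CF step, and $e_m$ the error before the $m$th following PCG step. Then $e_1=O(e_0^2)$. Theorem 2.5 and (5.2) give

$$e_{m+1}=O\big(e_m^2+e_me_0^{l_m^2}\big).$$

Since $l_m^2\ge2^m$, induction gives $e_m=O(e_0^{2^m})$. A cycle therefore has order at least $2^{p+1}$, and its cost is at most the denominator of (5.1). □

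*Remark 5.2.* Let $Q_{Hg}=0$ and $n\to\infty$. For fixed $l$, the bound in (1) is asymptotic to $(n/12l)\,v_N$. In (3), take $p=\lfloor2\log_2(n/\ln n)\rfloor$. Then $\sum l_m=O(n/\ln n)$, and the bound (5.1) is asymptotic to $(2\ln n/\ln2)\,v_N$. The best-case bound of [6, Theorem 4.3] is asymptotic to $(\ln n/\ln2)\,v_N$, by formulas (4.17) and (4.39) there.

## 6. Examples

Let $\Omega$ be a small ball about $(0,1,0,\dots,0)$. Put $\zeta(\tau)=(1,\tau,\dots,\tau^{n-1})^T$, let $t(x)$ be the root near zero of $\zeta(t)^Tx=0$, and define

$$I_j(x)=\int_0^{t(x)}\big(\zeta(\tau)^Tx\big)^j\,d\tau .$$

Differentiation gives

$$\nabla^2I_2=2\int_0^{t(x)}\zeta\zeta^Td\tau,\qquad\nabla^2I_1=-\frac{\zeta(t)\zeta(t)^T}{\zeta'(t)^Tx}.$$

*Table 1.* The eight triples, for $f(x)=\|x\|^2+g(x)$

| No. | $g(x)$ | $(\omega_1,\omega_2,\omega_3)$ |
|---|---|---|
| 1 | $\sum x_i^3$ | $(1,2,3)$ |
| 2 | $x_1^3/x_2+x_3^3$ | $(1,2,5)$ |
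| 3 | $I_1+I_2$ | $(1,2,7)$ |
| 4 | $(x^Tx)^2$ | $(1,2,\infty)$ |
| 5 | $I_2$ | $(1,4,9)$ |
| 6 | $x_1^3/x_2$ | $(1,4,\infty)$ |
| 7 | $x_1^3$ | $(1,\infty,\infty)$ |
| 8 | $0$ | $(\infty,\infty,\infty)$ |

Example 1 follows from Theorem 2.4, and Example 8 is quadratic.

Examples 5, 6 and 7 follow from Theorem 2.5 with $r=n$, $2$ and $1$. For Example 6, the Hessian of $x_1^3/x_2$ depends only on $u=x_1/x_2$, and its derivative in $u$ is $6(1,-u)^T(1,-u)$. Example 5 has $\omega_l=l^2$ for every $l<n$. Thus the doubling in Remark 5.2 occurs on a function for which exact termination needs all $n$ subiterations.

In Example 2 the Hessian is block diagonal. Along generic $(y,v)$, two eigenvalues of $X-I$ have order $h$, with different leading coefficients, one has order $h^3$, and the rest vanish. Lemma 2.2 gives the triple.

In Example 3 the Hessian has the form (3.7) with $\xi=\zeta$, $\gamma=2$ and $\mu\ne0$. So the last computation in the proof of Lemma 3.4 applies. In Example 4 the Hessian is a scalar matrix plus a matrix of rank one, and $C$ is not a cube.

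The exceptional classes also contain standard test functions. Two of the five problems from [13] used in the experiments of [6] belong to them. The variably dimensioned function is a quadratic plus a function of one linear form, so $\omega_2=\infty$. Penalty function I has a Hessian of the same shape as Example 4, so $\omega_3=\infty$ on any convex region where that Hessian is positive definite. On such a region, a single factorization reproduces Newton's method exactly for both problems.
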